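# Learning the ranking from biased positive-unlabeled data via unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In positive-unlabeled (PU) learning, only some of the positive examples carry a label. Teisseyre et al. (2025) proposed to let the chance of being labeled be an arbitrary function of the posterior class probability. The probability of observing a label may then order the examples wrongly, and their guarantee is confined to a linear posterior and elliptical features. We ask whether the true order is actually lost. In dimension $d\ge2$ it generically is not: the PU distribution determines the ranking of a nonparametric posterior up to one global reversal, which a mild condition excludes. We also determine what recovery costs. For a $\beta$-smooth posterior, the minimax rate of the largest ranking error is exactly $(\log n/n)^{\beta/(2\beta+d+2)}$, which is the supervised rate with two extra dimensions. For the excess AUC we find the minimax exponent, and it equals the supervised one if and only if $d\ge2\beta$.

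## 1 INTRODUCTION

A PU learner receives some labeled positive examples and a pool of unlabeled examples of both classes (Elkan and Noto, 2008). Consider a registry that records a disease only after a confirmatory test. Doctors may order the test for doubtful cases and treat obvious cases directly. The patients most likely to be in the registry are then not the patients most likely to be ill.

Existing theory handles such bias in two main ways. One is to rule the example out, by assuming that the probability of being labeled orders the examples as the posterior does (He et al., 2018; Kato et al., 2019; Gerych et al., 2022). The other is to restrict the posterior. Teisseyre et al. (2025) introduced the *Function of Posterior* (FOP) assumption, which allows the example. They showed that a linear model fitted to the observed labels has coefficients proportional to the true ones, if the posterior depends on a linear score and the features are elliptical. This leaves open what FOP reveals about a general posterior.

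This paper answers that question with three results. First, FOP identifies the ranking of a generic posterior, without linearity, ellipticity or monotonicity. Second, we give matching upper and lower bounds for learning this ranking. Third, for a natural subclass of posteriors, one shortest-path computation turns any uniformly accurate estimate of the label probability into an accurate ranking.

## 2 PRELIMINARIES

An example has features $X$, a hidden class $Y\in\{0,1\}$ and a label indicator $S\le Y$. The learner sees $n$ independent copies of $(X,S)$. The feature space $\mathcal X$ is a connected open set $\mathcal X^\circ\subset\mathbb R^d$, possibly together with its boundary. Every nonempty open subset of $\mathcal X$ has positive probability.

The posterior is $\eta(x)=P(Y{=}1|x)$ and the propensity score is $e(x)=P(S{=}1|x,Y{=}1)$. A *non-traditional classifier* (NTC) treats unlabeled examples as negative, so it estimates $s(x)=P(S{=}1|x)=e(x)\eta(x)$.

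FOP states that $e=g\circ\eta$ for an unknown $g:[0,1]\to[0,1]$. Equivalently,
$$s=h\circ\eta,\qquad h(t)=t\,g(t)\in[0,t].\tag{1}$$
We call the pair $(h,\eta)$ a *model*. The Invariance of Order (IOO) assumption of Kato et al. (2019) is the case where $h$ is strictly increasing.

We measure the quality of a score $r:\mathcal X\to\mathbb R$ by
$$\Delta(r)=\sup\{\eta(x)-\eta(x'):r(x)\le r(x')\},$$
$$A(r)=\mathbb E\big[(\eta(X)-\eta(X'))_+\mathbf 1\{r(X)\le r(X')\}\big],$$
where $X'$ is an independent copy of $X$. The loss $\Delta$ is the largest posterior gap that $r$ fails to order. For a score without ties, $A$ is its AUC deficit relative to $\eta$, multiplied by $P(Y{=}1)P(Y{=}0)$ (Clémençon et al., 2008).

## 3 UNFOLDING THE NON-TRADITIONAL CLASSIFIER

At first sight (1) says nothing about $\eta$, because any $s$ is explained by $\eta=s$ and $g=1$. Suppose, however, that $h$ has a turning point at $t$. Then $s$ turns back along the entire hypersurface $\{\eta=t\}$, which we call a *fold*. A generic smooth function of two or more variables has only isolated critical points. The folds of $s$ can therefore be attributed to the labeling mechanism and undone.

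### 3.1 No-Fold (NF) Assumption

Call $x\in\mathcal X^\circ$ *regular* for $\eta$ if, in some ball around $x$, the function $\eta$ is strictly increasing along all segments with some fixed direction.

**Assumption 3.1 (No-Fold).** The posterior is continuous, and its non-regular points in $\mathcal X^\circ$ have $(d-1)$-dimensional Hausdorff measure zero.

The assumption covers three familiar cases.

1. It holds for $\eta(x)=f(a+x^Tb)$ with $b\ne0$ and $f$ continuous and strictly increasing.
2. For $d\ge2$, it holds for every $C^1$ posterior with isolated critical points. This includes all Morse functions, which are generic among smooth functions.
3. It holds when the logit is continuous and piecewise affine, as in a ReLU network, provided the logit is non-constant on every cell and every $(d-1)$-dimensional face. At an interior point of such a face, use a direction parallel to the face.

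### 3.2 Ranking Recovery

Call a model *upright* if $h(\inf\eta)<h(\sup\eta)$. This compares only the two ends of the range of $\eta$. It holds under IOO. It also holds whenever $e\ge c$ and $\inf\eta<c\sup\eta$, because then $h(\inf\eta)\le\inf\eta<c\sup\eta\le h(\sup\eta)$.

**Theorem 3.2.** *Let $(h_1,\eta_1)$ and $(h_2,\eta_2)$ be models such that:*

1. *both give the same distribution of $(X,S)$;*
2. *each $\eta_i$ satisfies NF;*
3. *each $h_i$ is continuous and is not constant on any nondegenerate subinterval of the range of $\eta_i$.*

*Then $\eta_2=\varphi\circ\eta_1$ for a continuous, strictly monotone $\varphi$. If both models are upright, $\varphi$ is increasing.*

The proof is in Appendix A. The theorem allows $h$ to have infinitely many turning points. It also allows disconnected level sets, so it compares examples that lie near different modes of the posterior.

The conclusion cannot be strengthened to identify $\eta$. If $\varphi\ge h$ is any increasing homeomorphism of $[0,1]$, then $(h\circ\varphi^{-1},\varphi\circ\eta)$ is a model with the same data. Thus FOP identifies the ranking, as IOO does, and under either assumption the Bayes threshold needs further information.

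### 3.3 The Statistical Cost of a Fold

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Fix $\beta\ge2$ and a constant $L$ that is large in terms of $d$ and $\beta$. We write $C^\beta$ for the Hölder space with $\lceil\beta\rceil-1$ derivatives. Let $\Theta$ be the set of models that satisfy the following quantitative versions of our assumptions.

- **(R1) Smoothness.** $\|\eta\|_{C^\beta}\le L$ and $\|h\|_{C^{\beta+1}}\le L$.
- **(R2) Isolated critical points.** For some set $F\subset\mathcal X$ of at most $L$ points, $|\nabla\eta(x)|\ge\min\{1,\operatorname{dist}(x,F)\}/L$.
- **(R3) Simple folds.** Both $|h'(\eta)|+|h''(\eta)|$ and $|h'(\eta)|+|\nabla\eta|$ are at least $1/L$ on $\mathcal X$. Also, $|h'|\ge1/L$ at $\min\eta$ and at $\max\eta$.
- **(R4) Uprightness.** $h(\max\eta)\ge h(\min\eta)+1/L$.

A smooth upright model belongs to $\Theta$ for some $L$ whenever $h$ and $\eta$ are Morse functions and no critical point of $h$ is a critical or extreme value of $\eta$. Put
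$$\lambda=\frac{\log n}{n},\qquad\delta=\lambda^{1/(2\beta+d+2)},\qquad\kappa=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{2\beta+1}{2\beta+d+2}\Big\}.$$

**Theorem 3.3.** *Let suprema range over all models in $\Theta$ and all feature densities between $1/L$ and $L$, and let infima range over all estimators. The following statements hold for large $n$, with constants depending only on $d,\beta,L$.*

*(a) There is an estimator $\hat r$, using only the data and $d,\beta,L$, such that with probability at least $1-n^{-2}$, for all $x,x'$,*
$$\hat r(x)\le\hat r(x')\ \Longrightarrow\ \eta(x)-\eta(x')\lesssim\Big(\frac{\lambda}{\max\{|h'(\eta(x))|,\delta\}^2}\Big)^{\beta/(2\beta+d)}.\tag{2}$$

*(b)* $\displaystyle\inf\sup\mathbb E\,\Delta(\hat r)\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d+2)}.$

*(c)* $\displaystyle n^{-\kappa}\lesssim\inf\sup\mathbb E\,A(\hat r)\lesssim n^{-\kappa}\log^3n.$

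*(d) On the subclass where $h'\ge1/L$, and also on the fully supervised subclass $h(t)=t$, statements (b) and (c) hold with the exponents $\beta/(2\beta+d)$ and $2\beta/(2\beta+d)$.*

*The lower bounds in (b) and (c) hold even if $X$ is uniform and the learner is told that $g(t)=1-t$.*

Appendices B and C contain the proof. The last sentence shows that knowing the labeling function $g$ does not improve the exponents. The loss comes from the folds.

The two extra dimensions have a simple source. A bump of width $\rho$ and height $\rho^\beta$, placed on a fold, changes $s$ by only $\rho^{\beta+1}$. It affects about $n\rho^d$ examples, so it cannot be detected unless $n\rho^{2\beta+d+2}\gtrsim1$. The AUC averages over the whole space, and the band around the fold contributes $\rho\cdot\rho^{2\beta}$ to it. This term dominates the usual one exactly when $d<2\beta$.

The upper bound is the harder direction, since $h$ is unknown and cannot be inverted at a fold. Its main ingredient is a stability version of Theorem 3.2 (Lemma B.2).

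### 3.4 Unfolding using Shortest Paths

The estimator of Theorem 3.3 searches over $\Theta$, and we do not claim that it is efficient. A simple algorithm exists when every point can be reached by walking uphill from a clearly negative one.

Let $H(t)=\int_0^t|h'|$. Then $H(\eta(x))$ is the least total up-and-down movement of $s$ along a path from $\{\eta=0\}$ to $x$. This suggests the following procedure, which takes an NTC $\hat s$, a finite set $\mathcal V\subset\mathcal X$ of unlabeled examples and a tolerance $\varepsilon$.

1. Join $x,x'\in\mathcal V$ if $|x-x'|\le3\sqrt\varepsilon$, with weight $|\hat s(x)-\hat s(x')|+2\varepsilon$.
2. Let $r(x)$ be the shortest-path distance to $x$ from the set $\{x'\in\mathcal V:\hat s(x')\le\sqrt\varepsilon\}$.

One run of Dijkstra's algorithm computes $r$.

**Proposition 3.4.** *Suppose that:*

1. *$\eta$ and $h$ are $L$-Lipschitz, $h$ consists of at most $L$ strictly monotone pieces, and $e\ge1/L$;*
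2. *every point is reached from $\{\eta=0\}$ by a path in $\mathcal X$ of length at most $L$ along which $\eta$ is nondecreasing;*
3. *$\|\hat s-s\|_\infty\le\varepsilon$, and every point of $\mathcal X$ is within $\varepsilon$ of $\mathcal V$.*

*Then $H$ is strictly increasing and, for $\varepsilon\le\varepsilon_0(L)$, we have $|r-H\circ\eta|\le C(L)\sqrt\varepsilon$ on $\mathcal V$.*

Condition 2 holds, for instance, if $\eta$ is nondecreasing in each coordinate of the cube and vanishes at the origin. The proof is in Appendix D.

## 4 RELATED WORK

Work on biased PU data can be grouped by what makes the target identifiable. One group restricts the propensity score to a subset of the features or to a parametric family (Bekker et al., 2019; Gong et al., 2021), or uses additional confidence information (Kumagai et al., 2026). A second group assumes that $s$ already has the right order (He et al., 2018; Kato et al., 2019; Gerych et al., 2022).

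The closest work is Teisseyre et al. (2025), from which we take the FOP assumption. Their theorem builds on Li and Duan (1989) and needs a linear score and elliptical features. Theorem 3.2 needs neither. In exchange, it requires continuity and a nowhere constant $h$, and it uses the whole function $s$ rather than a linear fit.

Equation (1) is also a composite regression model. Juditsky et al. (2009) study estimation of the composite function, whereas our target is the order induced by the inner function. Horowitz and Mammen (2007) allow an unknown link but impose additive structure. Kereta et al. (2019) and Wu and Maggioni (2024) treat inner functions defined by a curve, with a monotone or coarsely monotone link. Ray and Schmidt-Hieber (2016) obtain two-regime local rates, similar in spirit to (2), for known, strictly monotone links in one dimension. We know of no earlier ranking rates for an unknown non-monotone link and a nonparametric inner function.

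Several of our ideas have precedents. Theorem 3.2 is a topological relative of the fact that generic polynomials in several variables are not composite (Bodin et al., 2009). The special case of a known quadratic $h$ is a sign-retrieval problem. Fitting a function by constraining its residuals at all scales goes back to Nemirovski (see Nemirovski, 2000). Unfolding by graph distances is the idea behind Isomap (Tenenbaum et al., 2000).

## 5 EXAMPLES

We use analytical examples to address three questions.

- **Q1** Can a linear NTC misrank the examples when the ranking is identifiable?
- **Q2** Can any assumption of Theorem 3.2 be dropped?
- **Q3** How large is the cost of a fold?

**Results for Q1.** Let $X$ be standard Gaussian, $\eta(x)=1/(1+e^{-1-x_1})$ and $g(t)=1-(1-c)t$. Then $s=c\eta+(1-c)\eta(1-\eta)$. The function $\eta(1-\eta)$ is strictly decreasing in $|1+x_1|$. Pairing $x_1$ with $-x_1$ shows that its covariance with $X_1$ is negative. Hence $\operatorname{Cov}(X_1,S)<0$ for small $c>0$.

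By the theorem of Teisseyre et al. (2025), the population logistic NTC has slope $(\gamma,0,\dots,0)$. At the best constant predictor, the derivative of the risk in the first slope is $-\operatorname{Cov}(X_1,S)>0$, so convexity gives $\gamma<0$. The linear NTC therefore ranks exactly backwards. Yet $h(0)=0<c=h(1)$, so the model is upright and Theorem 3.2 identifies the correct order.

**Results for Q2.** None can be dropped.

- Without NF, the models $(h,\eta)$ and $(\mathrm{id},h\circ\eta)$ give the same data. For $d=1$ both posteriors can be Morse functions, so generic identification is specific to $d\ge2$.
- If $h$ is constant on an open interval $I$, then $\eta$ can be perturbed inside $\{\eta\in I\}$ without changing the data.
- Without uprightness, $h(t)=t(1-t)$ gives the same data for $\eta$ and $1-\eta$.

**Results for Q3.** Take $\beta=d=2$ and ignore logarithms. A single fold slows the largest ranking error from $n^{-1/3}$ to $n^{-1/4}$, and the excess AUC from $n^{-2/3}$ to $n^{-5/8}$. This happens although every propensity score in our lower bound is at least $3/8$. For $\beta=2$ and $d\ge4$, the AUC exponent does not change.

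## 6 CONCLUSION

Invariance of order is not needed to learn a ranking from biased PU data. With at least two features, a labeling bias that depends only on the posterior generically leaves folds that can be recognized and undone. The price is two extra dimensions in the worst-case error, and no loss in the AUC exponent once $d\ge2\beta$. It remains open to attain these rates with a practical algorithm that adapts to $\beta$, and to close the logarithmic gap in Theorem 3.3(c).

## A Proof of Theorem 3.2

By continuity, $h_1\circ\eta_1=h_2\circ\eta_2$ everywhere on $\mathcal X$. Let $G$ be the open set of points that are regular for both posteriors.

**Step 1: $G$ is dense and connected.** The set $\mathcal X^\circ\setminus G$ has $(d-1)$-dimensional measure zero, so $G$ is dense. Let $x\ne x'$ be points of $G$ in a common ball contained in $\mathcal X^\circ$. The projection of $\mathcal X^\circ\setminus G$ along $x'-x$ is a null set of the orthogonal hyperplane. Hence arbitrarily small translates of the segment $[x,x']$ lie in $G$. As $G$ is open, $x$ and $x'$ are joined within $G$. A chain of overlapping balls then joins any two points of $G$.

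**Step 2: local factorization.** Fix $x\in G$. Choose coordinates $(a,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at $x$ such that $\eta_1$ is strictly increasing in $a$ near $x$. There are $\epsilon>0$, a ball $B\ni0$ and an open interval $I\ni\eta_1(x)$ such that
$$\eta_1(-\epsilon,y)<t<\eta_1(\epsilon,y)\qquad\text{for all }t\in I,\ y\in B.$$
So $\eta_1(a,y)=t$ has a unique solution $a(t,y)\in(-\epsilon,\epsilon)$, which is continuous in $(t,y)$.

For fixed $t$, the graph of $a(t,\cdot)$ is connected. Its image under $\eta_2$ is thus an interval on which $h_2$ equals $h_1(t)$. By assumption 3, this interval is a single point $\varphi_x(t)$. We obtain a continuous $\varphi_x$ with
$$\eta_2=\varphi_x\circ\eta_1\ \text{ near }x,\qquad h_2\circ\varphi_x=h_1\ \text{ on }I.$$
Exchanging the two models gives a local left inverse of $\varphi_x$. After shrinking $I$, the map $\varphi_x$ is therefore injective, hence strictly monotone.

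The function $\eta_1$ maps each neighborhood of a regular point onto a neighborhood of its value. So for $x'$ near $x$, the maps $\varphi_{x'}$ and $\varphi_x$ agree near $\eta_1(x')$. By Step 1, the maps $\varphi_x$ are either all increasing or all decreasing. In the second case, replace $(h_2,\eta_2)$ by $(h_2(1-\cdot),1-\eta_2)$ in Steps 3 and 4, which do not use the bound $h_2(t)\le t$.

**Step 3: unique continuation.** Call $\varphi$ a *lift* if it is a continuous, strictly increasing map from an open interval into the range of $\eta_2$ and satisfies $h_2\circ\varphi=h_1$. We claim that two lifts that agree at one point agree on their common domain.

Suppose $\varphi(t_0)=\tilde\varphi(t_0)$ and $\varphi(t_1)\ne\tilde\varphi(t_1)$ with $t_1>t_0$. The case $t_1<t_0$ is symmetric. Let $t_*$ be the last point of $[t_0,t_1]$ at which they agree. We may assume $\varphi<\tilde\varphi$ on $(t_*,t_1]$.

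Then $\psi=\varphi\circ\tilde\varphi^{-1}$ maps $J=(\tilde\varphi(t_*),\tilde\varphi(t_1)]$ into itself, with $\psi(u)<u$ and $h_2(\psi(u))=h_2(u)$. The iterates of any $u\in J$ decrease to the left endpoint of $J$, since $\psi$ has no fixed point in $J$. By continuity, $h_2$ is constant on $J$. This contradicts assumption 3.

**Step 4: global factorization.** Fix $x_0\in G$. By Step 3, the lifts that extend $\varphi_{x_0}$ glue into one maximal lift $\varphi$. Let $G_0$ be the set of $x\in G$ such that $\eta_1(x)$ is in the domain of $\varphi$ and $\varphi_x=\varphi$ near $\eta_1(x)$. This set is open and contains $x_0$.

It is also closed in $G$. If $x_k\in G_0$ and $x_k\to x\in G$, then $\varphi_x$ and $\varphi$ agree at $\eta_1(x_k)$ for large $k$. They glue by Step 3, and maximality gives $x\in G_0$. Hence $G_0=G$, and $\eta_2=\varphi\circ\eta_1$ on $G$.

The interval $\eta_1(G)$ is dense in $\eta_1(\mathcal X)$. Given $x,x'\in\mathcal X$ with $\eta_1(x)<\eta_1(x')$, choose $t<t'$ strictly between these values. Approximating $x$ and $x'$ from $G$ gives
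$$\eta_2(x)\le\varphi(t)<\varphi(t')\le\eta_2(x').$$
The same holds with the models exchanged. So $\varphi$ extends to a strictly increasing bijection between the two ranges, with $\eta_2=\varphi\circ\eta_1$ on $\mathcal X$. It is continuous because both ranges are intervals.

**Step 5: orientation.** Return to the original models. If $\varphi$ is decreasing, then $h_1(\inf\eta_1)=h_2(\sup\eta_2)$ and $h_1(\sup\eta_1)=h_2(\inf\eta_2)$. So the two models cannot both be upright. ∎

## B Upper bounds in Theorem 3.3

Put $\theta=d/(2\beta+d)\in(0,1)$. The definition of $\delta$ gives, for $w>0$,
$$(\lambda/w^2)^{\beta/(2\beta+d)}=\delta^\beta(w/\delta)^{\theta-1}.\tag{3}$$
By the Arzelà–Ascoli theorem, $\Theta$ is compact for $C^2$ convergence of $h$ and $C^1$ convergence of $\eta$. To see that (R2) is preserved in the limit, pass to a subsequence along which the sets $F$ converge. Every model in $\Theta$ is upright and satisfies assumptions 2 and 3 of Theorem 3.2.

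For two models in $\Theta$, write
$$D=h_2\circ\eta_2-h_1\circ\eta_1,\qquad a_i=|h_i'\circ\eta_i|.$$

### B.1 The estimator

Consider all dyadic cubes $Q\subset\mathcal X$ of side $\rho\ge\lambda^{1/(d+1)}$. Let $m_Q(x)$ be the vector of monomials of degree at most $\lceil\beta\rceil$ in the coordinates that rescale $Q$ to the unit cube, set to zero outside $Q$. A model *passes at level $K$* if, for all these cubes,
$$\Big\|\frac1n\sum_{j=1}^n\big(S_j-h(\eta(X_j))\big)m_Q(X_j)\Big\|_\infty\le K\sqrt{\lambda\rho^d}.$$
There are $O(n)$ cubes. The summands are bounded and have variance $O(\rho^d)$, and $\rho^d\ge\lambda$. Bernstein's inequality and a union bound therefore give a constant $K_0$ and an event of probability at least $1-n^{-2}$ on which:

- the true model passes at level $K_0$;
- each entry of each matrix $M_Q=\frac1n\sum_jm_Q(X_j)m_Q(X_j)^T$ is within $K_0\sqrt{\lambda\rho^d}=o(\rho^d)$ of its mean.

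On this event, the density bounds imply that all eigenvalues of $M_Q$ are of order $\rho^d$, and that $Q$ contains $O(n\rho^d)$ sample points.

Fix a countable dense subset of $\Theta$. Let $(\hat h,\hat\eta)$ be its first element that passes at level $2K_0$, and put $\hat r=\hat\eta$. Such an element exists on the event. If there is none, put $\hat r=0$.

**Lemma B.1.** *Let $(h_1,\eta_1)$ be the true model and $(h_2,\eta_2)$ the fitted one. There is a constant $K$ such that, on the above event,*
$$|D|\le K\delta^{\beta+1}\big(\max\{a_1,a_2,\delta\}/\delta\big)^\theta\quad\text{on }\mathcal X.\tag{4}$$

*Proof.* Fix $x\in Q$ and a model $(h,\eta)\in\Theta$. Extend $h$ to $\mathbb R$ with bounded $C^{\beta+1}$ norm. Let $P$ be the Taylor polynomial of $\eta$ at $x$ of degree $\lceil\beta\rceil-1$. On $Q$ we have $|\eta-P|\lesssim\rho^\beta$, and both functions are within $O(\rho)$ of $\eta(x)$. Hence
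$$|h\circ\eta-h\circ P|\lesssim(|h'(\eta(x))|+\rho)\rho^\beta\quad\text{on }Q.$$
The function $h\circ P$ is bounded in $C^{\beta+1}$, so on $Q$ it is within $O(\rho^{\beta+1})$ of a polynomial of degree $\lceil\beta\rceil$.

Apply this to both models, and put $w=\max\{a_1(x),a_2(x),\delta\}$. On $Q$ we get $D=b^Tm_Q+R$ for a vector $b$ and a remainder with $|R|\lesssim(w+\rho)\rho^\beta$. Both models pass at level $2K_0$, so
$$|M_Qb|\lesssim\sqrt{\lambda\rho^d}+\rho^d(w+\rho)\rho^\beta.$$
It follows that $|D(x)|\lesssim\sqrt{\lambda/\rho^d}+(w+\rho)\rho^\beta$.

Choose the largest dyadic $\rho\le(\lambda/w^2)^{1/(2\beta+d)}$. It is admissible for large $n$, and $\rho\le\delta\le w$. Both terms are then of order $w(\lambda/w^2)^{\beta/(2\beta+d)}$, and (3) gives (4). ∎

### B.2 Stability of the ranking

**Lemma B.2.** *For every $K$ there is a constant $C$ with the following property. If two models in $\Theta$ satisfy (4) for some number $0<\delta\le1/C$, then*
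$$\eta_2(x)\le\eta_2(x')\ \Longrightarrow\ \eta_1(x)-\eta_1(x')\le C\delta^\beta\big(\max\{a_1(x),\delta\}/\delta\big)^{\theta-1}.\tag{5}$$

*Proof.* Suppose the claim fails for $C=1,2,\dots$. This gives a sequence of pairs of models, points $x,x'$ and numbers $\delta\to0$ that violate (5). We omit the index of the sequence. Along a subsequence, the models converge to $(\bar h_i,\bar\eta_i)\in\Theta$ and the points converge to $\bar x,\bar x'$. We show that (5) eventually holds with a constant independent of the index, which is a contradiction. Implied constants below may depend on the limits.

By (4), $D\to0$ uniformly. Theorem 3.2 gives $\bar\eta_2=\varphi\circ\bar\eta_1$ and $\bar h_1=\bar h_2\circ\varphi$ for an increasing homeomorphism $\varphi$ between the ranges. Along the sequence, $\eta_1(x)>\eta_1(x')$ and $\eta_2(x)\le\eta_2(x')$. Therefore
$$t_i:=\bar\eta_i(\bar x)=\bar\eta_i(\bar x'),\qquad t_2=\varphi(t_1).$$
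By (R3), $\bar h_i'(t_i)=0$ exactly when $t_i$ is interior to the range of $\bar\eta_i$ and is a strict local extremum of $\bar h_i$. This property is preserved by $\varphi$. So either both derivatives vanish or neither does.

**Case 1: neither vanishes.** The two derivatives have the same sign. Changing the signs of both $h_i$ if necessary, assume that they are positive. Then $h_2(\eta_2(x))\le h_2(\eta_2(x'))$, so
$$\eta_1(x)-\eta_1(x')\lesssim h_1(\eta_1(x))-h_1(\eta_1(x'))\le|D(x)|+|D(x')|\lesssim\delta^{\beta+1-\theta}.$$
Since $a_1\le L$, this implies (5).

**Case 2: both vanish.** Changing the signs of both $h_i$ if necessary, assume that both extrema are maxima. On a fixed interval $J_i$ around $t_i$ we eventually have $-L\le h_i''\le-1/(2L)$. There $h_i$ has a unique critical point $\tau_i$, and $\tau_i\to t_i$. Put
$$c_i=h_i(\tau_i),\qquad U_i(t)=\operatorname{sign}(t-\tau_i)\sqrt{c_i-h_i(t)}.$$
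Taylor's formula gives
$$U_i'(t)=\frac{-\int_0^1h_i''(\tau_i+\xi(t-\tau_i))\,d\xi}{2\big(-\int_0^1(1-\xi)\,h_i''(\tau_i+\xi(t-\tau_i))\,d\xi\big)^{1/2}}.$$
Both integrals are bounded in $C^{\beta-1}$ and bounded away from zero. Hence, on $J_i$, the function $U_i$ is bounded in $C^\beta$, $U_i'\asymp1$ and $|h_i'|\asymp|U_i|$.

For a small fixed $\epsilon$, both functions $u_i=U_i\circ\eta_i$ are eventually defined on $N=\{|\bar\eta_1-t_1|<\epsilon\}$, and $x,x'\in N$. On this set,
$$u_1^2-u_2^2=c_1-c_2+D,\qquad|D|\lesssim\delta^{\beta+1}\big(\max\{|u_1|,|u_2|,\delta\}/\delta\big)^\theta.\tag{6}$$

*The heights of the folds are close.* Suppose $c_1\ge c_2$; the other case is symmetric. Since $t_1$ is interior to the range of $\bar\eta_1$, there is eventually a point of $N$ where $\eta_1=\tau_1$. At this point, (6) reads $c_1-c_2+u_2^2=-D$. If $|u_2|>\delta$ there, then $1<(|u_2|/\delta)^{2-\theta}\lesssim\delta^{\beta-1}\to0$, which is impossible. So $|u_2|\le\delta$ there, and $|c_1-c_2|\lesssim\delta^{\beta+1}$.

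*Away from the fold.* Put $z=u_1+u_2$ and $v=u_1-u_2$. Then (6) gives
$$|zv|\lesssim\delta^{\beta+1}\big(\max\{|z|,|v|,\delta\}/\delta\big)^\theta.$$
Consider a point of $N$ with $|z|\ge\delta$. If $|v|>|z|$, then $1<(|v|/\delta)^{1-\theta}\lesssim\delta^{\beta-1}$, which is again impossible. So $|v|\le|z|$, and at every such point
$$|v|\lesssim\delta^\beta\big(\max\{|z|,\delta\}/\delta\big)^{\theta-1}.\tag{7}$$

*Across the fold.* We show that (7) also holds at $y\in\{x,x'\}$ when $|z(y)|<\delta$. Let $\bar y$ be the limit of $y$. Near $\bar y$, the functions $u_1$ and $u_2$ are bounded in $C^\beta$ and converge uniformly to the same limit
$$\bar u=\operatorname{sign}(\bar\eta_1-t_1)\sqrt{\bar h_1(t_1)-\bar h_1\circ\bar\eta_1}.$$
They therefore converge in $C^1$. By (R3), $\nabla\bar u(\bar y)\ne0$. So for some coordinate $j$ we have $|\partial_jz|\gtrsim1$ on a fixed neighborhood of $\bar y$ in $\mathcal X$.

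Move from $y$ a distance $M\delta$ along this coordinate, toward the farther face of $\mathcal X$. Take a cube of side $\delta$ in $\mathcal X$ with a vertex at the point reached. If the constant $M$ is large enough, then $|z|\ge\delta$ on this cube, so $|v|\lesssim\delta^\beta$ on it by (7).

The Taylor polynomial of $v$ at $y$ differs from $v$ by $O(\delta^\beta)$ on the cube, so it too is $O(\delta^\beta)$ there. Rescale by $\delta$ and use the equivalence of norms on polynomials of bounded degree. This shows that the polynomial is $O(\delta^\beta)$ at $y$, where it equals $v(y)$.

*Conclusion.* Since $u_2(x)\le u_2(x')$, we have
$$\eta_1(x)-\eta_1(x')\asymp u_1(x)-u_1(x')\le|v(x)|+|v(x')|.\tag{8}$$
By (7), the right side is $O(\delta^\beta)=o(\delta)$. Hence $z(x)$, $z(x')$ and $2u_1(x)$ differ by $o(\delta)$. At both $x$ and $x'$, the quantity $\max\{|z|,\delta\}$ is thus of the order of $\max\{a_1(x),\delta\}$. Inserting (7) into (8) proves (5). ∎

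Lemmas B.1 and B.2, together with (3), prove part (a). The right side of (2) is at most $\delta^\beta$, and it is $O(\lambda^{\beta/(2\beta+d)})$ when $h'\ge1/L$. Both losses are at most 1, so the event of probability $n^{-2}$ is negligible. This proves the upper bounds for $\Delta$ in (b) and (d).

### B.3 The excess AUC

We need two volume bounds, valid for $0<a\le1$ and all $t$:
$$P(|\eta(X)-t|\le a)\lesssim a\log(2/a),\qquad P(|h'(\eta(X))|\le a)\lesssim a.\tag{9}$$
Both rest on one observation. Let $f$ have an $O(1)$-Lipschitz gradient, and suppose $|\nabla f|\gtrsim\rho$ at some point of a cube whose side is a small enough multiple of $\rho$. Then one partial derivative of $f$ has modulus $\gtrsim\rho$ on the whole cube. By Fubini's theorem, $\{|f-t|\le a\}$ has volume $O(a\rho^{d-2})$ in the cube.

For the first bound, take $f=\eta$. For each dyadic $\rho\in[\sqrt a,1]$, condition (R2) lets us cover the set where $\rho\le\min\{1,\operatorname{dist}(x,F)\}<2\rho$ by $O(1)$ such cubes. The rest of $\mathcal X$ has volume $O(a^{d/2})=O(a)$. Summing over $\rho$ gives the bound.

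For the second bound, take $f=h'\circ\eta$ and $\rho=1$. By (R3), $|\nabla f|\ge1/(4L^2)$ wherever $|f|\le1/(2L)$, so the observation applies.

Now let $b(x)$ be the right side of (2). On the event of part (a), the first bound in (9) gives $A(\hat r)\lesssim\log n\cdot\mathbb E\,b(X)^2$. Split this expectation according to the dyadic size $a\in[\delta,L]$ of $\max\{|h'(\eta(X))|,\delta\}$. There are $O(\log n)$ terms, and by (9) each is
$$O\big(a\,(\lambda/a^2)^{2\beta/(2\beta+d)}\big).$$
This is a power of $a$, so it is largest at an endpoint. The endpoint values have order $\delta^{2\beta+1}$ and $\lambda^{2\beta/(2\beta+d)}$. Hence $A(\hat r)\lesssim\lambda^\kappa\log^2n\le n^{-\kappa}\log^3n$. When $h'\ge1/L$, only $a\asymp1$ occurs. This proves the upper bounds for $A$ in (c) and (d). ∎

## C Lower bounds in Theorem 3.3

We use two standard tools (Tsybakov, 2009, Chapter 2).

- *Fano's inequality.* If $m$ distributions have pairwise Kullback–Leibler (KL) divergences at most $B$, then every test has maximal error probability at least $1-(B+\log2)/\log m$.
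- *Assouad's lemma.* Let distributions be indexed by $\{\pm1\}^m$, with KL divergence at most 1 between neighbors. Then every estimator of the index has maximal expected Hamming error at least $cm$, for a universal $c>0$.

Let $X$ be uniform, $h(t)=t(1-t)$ and $\eta_0(x)=1/8+x_1/2$. The fold is the hyperplane $x_1=3/4$. Let $\mathcal A$ be the family of dyadic cubes of side $\rho$ in $[\frac14,\frac34]\times[0,\frac12]\times[0,1]^{d-2}$, and let $\mathcal B\subset\mathcal A$ consist of those that touch the fold. Then $|\mathcal A|\asymp\rho^{-d}$ and $|\mathcal B|\asymp\rho^{1-d}$.

Fix a smooth function $0\le\psi\le1$ that is supported inside the unit cube and equals 1 on its middle part $[\frac14,\frac34]^d$. Let $\psi_Q$ be its rescaling to $Q$. For a small constant $\gamma>0$, put
$$a=\gamma\rho^\beta,\qquad\eta_\omega=\eta_0+a\sum_{Q\in\mathcal A}\omega_Q\psi_Q,\qquad\omega_Q\in\{-1,0,1\}.$$
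These functions are bounded in $C^\beta$, satisfy $\partial_1\eta_\omega\ge1/4$ and have range $[\frac18,\frac58]$. Since $h''=-2$ and $h(\frac58)>h(\frac18)$, all the models $(h,\eta_\omega)$ belong to $\Theta$.

The label probabilities are bounded away from 0 and 1. Hence changing one $\omega_Q$ changes the law of the sample by a KL divergence of
$$O(\gamma^2n\rho^{2\beta+d})\ \text{ for }Q\in\mathcal A,\qquad O(\gamma^2n\rho^{2\beta+d+2})\ \text{ for }Q\in\mathcal B.\tag{10}$$
The second bound holds because $|\eta_\omega-\frac12|\lesssim\rho$ on the cubes of $\mathcal B$, so that $|h'|\lesssim\rho$ at the values involved.

**The loss $\Delta$.** Take $\rho\asymp\delta$. Consider the $|\mathcal B|$ models in which $\omega_Q=1$ for one $Q\in\mathcal B$ and all other entries vanish. By (10), their pairwise divergences are $O(\gamma^2\log n)$. Since $d\ge2$, we have $\log|\mathcal B|\gtrsim\log n$.

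The centers of the cubes in $\mathcal B$ share the same value of $\eta_0$. So if $\Delta(\hat r)<a$, the center of the true cube has strictly the highest score among them, which identifies the model. For small $\gamma$, Fano's inequality gives a model with $P(\Delta(\hat r)\ge a)\ge1/2$. This proves the lower bound in (b).

**The loss $A$.** Let $\mathcal C$ be $\mathcal A$ or $\mathcal B$. Take $\omega_Q=\pm1$ on $\mathcal C$ and $\omega_Q=0$ elsewhere. For $Q\in\mathcal C$, define
$$\Pi_Q=\{(x,x'):x\text{ is in the middle part of }Q,\ x_2'>\tfrac12,\ |\eta_0(x)-\eta_0(x')|\le a/2\}.$$
This set has volume of order $a\rho^d$. On it, $\eta_\omega(x)-\eta_\omega(x')$ has sign $\omega_Q$ and modulus at least $a/2$.

Put $\hat\omega_Q=1$ if $\hat r(x)>\hat r(x')$ on at least half of $\Pi_Q$, and $\hat\omega_Q=-1$ otherwise. If $\hat\omega_Q\ne\omega_Q$, then $\hat r$ fails to order at least half of $\Pi_Q$. The sets $\Pi_Q$ and their transposes are disjoint, so
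$$A(\hat r)\gtrsim a^2\rho^d\,\#\{Q\in\mathcal C:\hat\omega_Q\ne\omega_Q\}.$$
We apply Assouad's lemma and (10) twice:

- $\mathcal C=\mathcal A$ and $\rho\asymp n^{-1/(2\beta+d)}$ give a lower bound of order $n^{-2\beta/(2\beta+d)}$;
- $\mathcal C=\mathcal B$ and $\rho\asymp n^{-1/(2\beta+d+2)}$ give a lower bound of order $n^{-(2\beta+1)/(2\beta+d+2)}$.

Together they prove the lower bound in (c).

For (d), take $h(t)=t$, for which the first bound in (10) still holds. Repeat the argument for $\Delta$ with $\rho\asymp\lambda^{1/(2\beta+d)}$, and the argument for $A$ with $\mathcal C=\mathcal A$. ∎

## D Proof of Proposition 3.4

The function $H$ is strictly increasing because $h$ is piecewise strictly monotone. Constants below depend only on $L$. Fix $x\in\mathcal V$.

*Upper bound.* Mark $O(\varepsilon^{-1/2})$ points, at most $\sqrt\varepsilon$ apart, along the path to $x$ from condition 2, including both endpoints. Since $\eta$ is nondecreasing along the path, the absolute increments of $s$ between these points sum to at most $H(\eta(x))$.

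Replace each point by a nearest point of $\mathcal V$. Consecutive points are then at most $\sqrt\varepsilon+2\varepsilon\le3\sqrt\varepsilon$ apart. The first has $\hat s\le(L^2+1)\varepsilon\le\sqrt\varepsilon$. Each edge weight exceeds the corresponding increment of $s$ by at most $O(\varepsilon)$. Hence $r(x)\le H(\eta(x))+O(\sqrt\varepsilon)$.

*Lower bound.* Take any graph path $x_0,\dots,x_m=x$ with $\hat s(x_0)\le\sqrt\varepsilon$, and put $t_i=\eta(x_i)$. The term $2\varepsilon$ in the weights ensures that its length is at least $\sum_i|h(t_{i+1})-h(t_i)|$. Also, $t_0\le Ls(x_0)\le2L\sqrt\varepsilon$, so $H(t_0)=O(\sqrt\varepsilon)$. If $t_m\le t_0$, the bound follows at once.

Otherwise, let $t_0=b_0<\dots<b_k=t_m$, with $k\le L$, divide $[t_0,t_m]$ into intervals on which $h$ is monotone. Let $i_j$ be the first index with $t_{i_j}\ge b_j$. These indices are nondecreasing in $j$, and $|t_{i_j}-b_j|\le3L\sqrt\varepsilon$. By the triangle inequality, the length of the path is at least
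$$\sum_{j<k}|h(b_{j+1})-h(b_j)|-O(\sqrt\varepsilon)=H(\eta(x))-H(t_0)-O(\sqrt\varepsilon).$$
Hence $r(x)\ge H(\eta(x))-O(\sqrt\varepsilon)$. ∎
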